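# Meeting the Fairness Constraint in Submodular Maximization: Tight Approximation Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bicriteria Submodular Maximization* (BSM), introduced by Wang, Li, Bonchi, and Wang, asks for $k$ items that maximize the average utility of a population while each of its $c$ groups receives at least a $\tau$-fraction of the best maximin value $\mathtt{OPT}_g$. Their algorithms may violate this constraint, and their inapproximability result compares with the unconstrained optimum. We ask how well BSM can be approximated, against its own optimum, by an algorithm whose output is always feasible.

Assuming $\mathsf{P}\ne\mathsf{NP}$, we answer this question exactly in two regimes. As $c/k\to0$, the optimal ratio for $\tau\le1-1/e$ is
$$\frac{e(1-\tau)-1}{e(1-\tau)-(1-1/e)\tau}.$$
Being told the single number $\mathtt{OPT}_g$ strictly improves this ratio, and we determine the ratio for estimates of every quality. As $\tau\to0$ with $c\le\lambda k$ and $\lambda\le 1$, the optimal ratio is $1-e^{-(1-\lambda)}$. One deterministic greedy algorithm attains all these bounds. The matching hardness results hold for maximum coverage.

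## 1 Introduction

A set of facilities, seed users, or recommendations that serves a population well on average may serve one of its groups badly. Wang et al. [16] proposed BSM to control this effect. It maximizes the average utility $f(S)$ over sets of $k$ items, subject to $g(S)\ge\tau\cdot\mathtt{OPT}_g$. Here $g(S)$ is the utility of the worst-off group and $\mathtt{OPT}_g$ is the largest value of $g$ on $k$ items.

Wang et al. showed that on some instances no fair set retains a constant fraction of the *unconstrained* optimum. This measures the conflict between the two objectives, but it does not say whether the best fair set can be approximated. They also gave two algorithms. Neither guarantees the constraint, and both violate it in some of their experiments, because $\mathtt{OPT}_g$ is unknown to them.

This raises the question of this paper: *what does it cost to actually meet the constraint, and how much of that cost comes from not knowing $\mathtt{OPT}_g$?*

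One might expect the second cost to be zero. An unknown optimal value is usually handled by trying every guess and keeping the best feasible answer. That fails for BSM, because recognizing a feasible answer already requires $\mathtt{OPT}_g$. We show that no other method removes this cost either.

**Contributions & Roadmap.** Call $W$ a *$\gamma$-estimate* if $\gamma W\le\mathtt{OPT}_g\le W$, and define
$$\rho_\gamma(\tau):=\frac{e(1-\tau)-1}{e(1-\tau)-\gamma\tau},\qquad \gamma_0:=1-\frac1e. \tag{1}$$
Section 3 states the main theorem, Section 4 gives the algorithm, and Section 5 proves it optimal. Our results are as follows.

1. **Few groups.** As $c/k\to0$, the optimal ratio is $\rho_{\gamma_0}(\tau)$. Given a $\gamma$-estimate with $\gamma\ge\gamma_0$, it is $\rho_\gamma(\tau)$. The best earlier ratio we know for feasible solutions is $\rho_0(\tau)$, obtained by splitting the budget between the objectives [8]. Table 1 compares these values.
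2. **Relaxed constraints.** For few groups, we determine the number of items needed for every pair of utility and fairness guarantees. With $k$ items and utility ratio $1-1/e$, the fairness constraint can be met up to a factor $(1-1/e)^2$ and no better. The familiar pair $(1-1/e,\,1-1/e)$ is therefore unattainable for every $\tau>0$.
3. **Many groups.** For $c\le\lambda k$ with $\lambda\le1$, the ratio is at most $1-e^{-(1-\lambda)}$ for every $\tau>0$, and this is tight as $\tau\to0$. An arbitrarily weak constraint thus costs one item per group, and constant ratios disappear exactly at $\lambda=1$.

**Table 1: Ratios for feasible solutions as $c/k\to0$. The last two rows are optimal.**

| $\tau$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| Budget splitting, $\rho_0$ | 0.591 | 0.540 | 0.474 | 0.387 | 0.264 | 0.080 |
| $\mathtt{OPT}_g$ unknown, $\rho_{\gamma_0}$ | 0.607 | 0.573 | 0.527 | 0.458 | 0.344 | 0.123 |
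| $\mathtt{OPT}_g$ given, $\rho_1$ | 0.616 | 0.595 | 0.563 | 0.513 | 0.418 | 0.179 |

## 2 Related Work

**Submodular Maximization.** For one monotone submodular function, the greedy algorithm has ratio $1-1/e$ [10], and this is optimal even for maximum coverage [7]. We use a version of the latter result due to Ezra et al. [5].

**Robust Submodular Maximization.** Maximizing $g$ alone is inapproximable in general [9]. Chekuri et al. [4] reach a $(1-1/e-\varepsilon)$-fraction of constantly many *given* targets. The ratio $1-1/e-o(1)$ was extended to $c=o(k/\log^3k)$ by Udwani [15] and to $c\log c=o(k)$ by Spaeh and Miyauchi [14]. We need a subroutine that can resume from a partial solution and that works for $c$ close to $k$. We obtain one by adapting the lower-barrier argument that Batson et al. [2] developed for spectral sparsification.

**Submodular Optimization with More Than One Objective.** Of the two algorithms in [16], BSM-TSGreedy has a utility factor that may be zero, and BSM-Saturate uses $k\ln(c/\varepsilon)$ items. Ohsaka and Matsuoka [12] treat a constraint with an explicit threshold. Fazzone et al. [6] approximate a Pareto frontier by a collection of solutions.

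The closest work is that of Gershtein et al. [8]. They maximize influence on one group while another group receives a $\tau$-fraction of its own optimum. They identify $\tau=1-1/e$ as the limit of efficient feasibility, and they obtain the ratio $\rho_0(\tau)=1-1/(e(1-\tau))$ by splitting the budget. Combined with [14, 15], this idea gives the same ratio for BSM with few groups.

**Selectivity and Membership Comparability.** Our main hardness proof uses the algorithm only to exclude one of three possibilities for a pair of formulas. That such partial information suffices to decide SAT is an idea from the theory of selective and membership comparable sets [1, 3, 11, 13]. We include the short argument that we need.

## 3 Problem Statement

We follow the model of [16]. There are a set $V$ of $n\ge k$ items and $m$ users partitioned into groups $U_1,\dots,U_c$. Each user $u$ has a normalized monotone submodular function $f_u$. Evaluations and arithmetic operations take unit time. Put
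$$f(S):=\frac1m\sum_u f_u(S),\qquad f_i(S):=\frac1{|U_i|}\sum_{u\in U_i}f_u(S),\qquad g(S):=\min_{i\in[c]}f_i(S).$$
Let $\mathtt{OPT}_f$ and $\mathtt{OPT}_g$ be the maxima of $f$ and $g$ over sets of at most $k$ items. In a *maximum coverage* instance, each item covers a listed set of users, and $f_u(S)$ indicates whether $S$ covers $u$. This is also a special case of facility location.

**Problem 1 (BSM).** Given $\tau\in(0,1]$, call $S\subseteq V$ *feasible* if $|S|\le k$ and $g(S)\ge\tau\cdot\mathtt{OPT}_g$. Find a feasible set that maximizes $f$.

We write $\mathtt{OPT}_\tau$ for the optimal value. By monotonicity, requiring $|S|=k$ as in [16] gives the same problem.

**Example 3.1.** Let $\tau=1/2$, and suppose an algorithm knows only that $0.64\le\mathtt{OPT}_g\le1$. It has found sets $S$ and $T$ of size $k$ whose $(f,g)$-values are $(1,0.35)$ and $(0.8,0.5)$. The set $S$ is better, but it is feasible only if $\mathtt{OPT}_g\le0.7$. The algorithm can safely return only $T$.

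Let $R(\tau,\lambda)$ be the supremum of all $\alpha$ for which a deterministic polynomial-time algorithm returns a feasible $S$ with $f(S)\ge\alpha\cdot\mathtt{OPT}_\tau$ on every instance with $c\le\lambda k$. Set $R=0$ if there is no such $\alpha$. Define $R_\gamma(\tau,\lambda)$ in the same way for algorithms that also receive a $\gamma$-estimate.

**Theorem 3.2.** *Assume $\mathsf{P}\ne\mathsf{NP}$.*

*(a) For $0<\tau\le1-1/e$ and $\gamma_0\le\gamma\le1$,*
$$\lim_{\lambda\to0^+}R(\tau,\lambda)=\rho_{\gamma_0}(\tau),\qquad \lim_{\lambda\to0^+}R_\gamma(\tau,\lambda)=\rho_\gamma(\tau).$$
*For $\tau>1-1/e$, no polynomial-time algorithm always returns a feasible set.*

*(b) For $0<\lambda\le1$ and every $\tau>0$, we have $R(\tau,\lambda)\le R_1(\tau,\lambda)\le1-e^{-(1-\lambda)}$. Moreover,*
$$\lim_{\tau\to0^+}R(\tau,\lambda)=1-e^{-(1-\lambda)}.$$

We derive part (a) from a more general trade-off. Call $S$ an *$(\alpha,\theta)$-solution* if $f(S)\ge\alpha\cdot\mathtt{OPT}_\tau$ and $g(S)\ge\theta\cdot\mathtt{OPT}_g$. With $\ln^+x:=\max\{0,\ln x\}$, define
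$$B_\gamma(\alpha,\theta):=\ln\frac1{1-\alpha}+\ln^+\frac{1-\gamma\tau\alpha}{1-\theta}. \tag{2}$$
Theorems 4.2 and 5.2 show that, for few groups, $(B_\gamma(\alpha,\theta)\pm o(1))k$ items are necessary and sufficient for finding such a solution in polynomial time.

## 4 Algorithms

We first give a greedy subroutine that raises several functions together (Section 4.1). We then apply it twice to solve BSM (Section 4.2).

### 4.1 The Barrier Greedy Subroutine

Let $h_1,\dots,h_d$ be normalized monotone submodular functions, with *deficits* $x_i(S):=\max\{0,1-h_i(S)\}$. For a barrier $t>0$, define
$$\Phi(S,t):=\sum_{i=1}^d\frac{x_i(S)}{t-x_i(S)}$$
if every deficit is below $t$, and $\Phi(S,t):=\infty$ otherwise. Algorithm 1 lowers the barrier geometrically and adds items to keep $\Phi$ bounded.

> **Algorithm 1: Barrier$(h_1,\dots,h_d;\,S,p,q)$**
>
> **Input:** Levels $p,q\in[0,1)$ and a set $S$ with $h_i(S)\ge p$ for all $i$
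>
> 1. If $q\le p$, return $S$.
> 2. Set $L\gets\ln\frac{1-p}{1-q}$, $\ \xi\gets\sqrt{dL/k}$, $\ K\gets d/\xi$, $\ N\gets k+K$, and $t\gets(1+\xi)(1-p)$.
> 3. While $t>1-q$:
>    - Set $t\gets(1-1/N)\,t$.
>    - Add to $S$ an item $v\in V$ that minimizes $\Phi(S\cup\{v\},t)$.
>    - If $\Phi(S,t)>K$, return **fail**.
> 4. Return $S$.

**Lemma 4.1.** *Let $k\ge\max\{d,2\}$ and $L=\ln^+\frac{1-p}{1-q}$. Algorithm 1 performs at most $(\sqrt{kL}+\sqrt d)^2+1$ iterations, and any set it returns has $h_i(S)\ge q$ for all $i$. It does not fail if some set $O$ with $|O|\le k$ has $h_i(O)\ge1$ for all $i$.*

*Proof.* Assume $q>p$. The number of iterations is at most
$$N\ln\frac{(1+\xi)(1-p)}{1-q}+1\le\Big(k+\frac d\xi\Big)(\xi+L)+1=(\sqrt{kL}+\sqrt d)^2+1.$$
On return, $\Phi$ is finite, so $x_i(S)<t\le1-q$ for all $i$.

Now suppose that $O$ exists. Initially each term of $\Phi$ is at most $1/\xi$, so $\Phi\le K$. Consider a state with $\Phi(S,t)\le K$, and put $\bar t=(1-1/N)t$. It suffices to find $v$ with $\Phi(S\cup\{v\},\bar t)\le\Phi(S,t)$. We discard the indices with $x_i:=x_i(S)=0$, whose terms remain zero. If no index remains, the claim is trivial.

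We first bound the effect of moving the barrier. Let $y_i=x_i/(t-x_i)$. Since $t/(t-x_i)=1+y_i\le1+K<N$, we have $x_i<\bar t$. Put
$$\bar y_i=\frac{x_i}{\bar t-x_i},\qquad \Delta_i=\bar y_i-y_i=\frac{\bar y_i(1+y_i)}N,\qquad D=\sum_i\Delta_i.$$
Then $\sum_i\Delta_i/\bar y_i\le(d+K)/N\le1$, so the Cauchy–Schwarz inequality gives $\sum_i\bar y_i\Delta_i\ge D^2$. Since $\sum_i\bar y_i\le K+D$, it follows that
$$\sum_i\bar y_i(1+\bar y_i)=ND+\sum_i\bar y_i\Delta_i\ge D(N+D)\ge D\Big(k+\sum_i\bar y_i\Big). \tag{3}$$

Next we bound the effect of adding an item. By monotonicity and submodularity, the marginal gains of the items of $O$ for $h_i$ at $S$ sum to at least $x_i$. Hence there are weights $w_{iv}\ge0$ with $\sum_{v\in O}w_{iv}=1$ and $x_i(S\cup\{v\})\le(1-w_{iv})x_i$. The $i$-th term of $\Phi(S\cup\{v\},\bar t)$ is therefore at most
$$\frac{(1-w_{iv})\bar y_i}{1+w_{iv}\bar y_i}=\bar y_i-\frac{w_{iv}\bar y_i(1+\bar y_i)}{1+w_{iv}\bar y_i}.$$
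Summing over $i$ and enlarging the denominators gives
$$\Phi(S\cup\{v\},\bar t)\le\Phi(S,t)+D-\frac{\sum_iw_{iv}\bar y_i(1+\bar y_i)}{1+\sum_iw_{iv}\bar y_i}.$$
As $v$ ranges over $O$, the numerators of the last fraction sum to $\sum_i\bar y_i(1+\bar y_i)$, and the denominators sum to at most $k+\sum_i\bar y_i$. By (3), the fraction is at least $D$ for some $v\in O$. ∎

### 4.2 The Two-Stage Barrier Algorithm for BSM

The first stage competes with an optimal BSM solution. That solution is itself fair, so this stage can collect some fairness along with its utility. The second stage competes with an optimal maximin solution and supplies the missing fairness. The order is the opposite of that in BSM-TSGreedy [16].

Assume $c<k$, and put $\varepsilon=1/\sqrt k$ and $\mu=\min_i\max_vf_i(\{v\})$. Choosing the best item for each group shows $\mathtt{OPT}_g\ge\mu$, and submodularity gives $\mathtt{OPT}_g\le k\mu$. If $\mu=0$, the constraint is vacuous, and $\lceil k\ln\frac1{1-\alpha}\rceil$ steps of the classic greedy algorithm give all the guarantees below. So assume $\mu>0$. Since $f\ge g$, we then have $\mathtt{OPT}_\tau>0$.

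For integers $0\le j\le\log_{1+\varepsilon}k$, form the grids
$$Z_g=\{(1+\varepsilon)^j\mu\},\qquad Z_f=\{(1+\varepsilon)^jf(\{v\}):v\in V,\ f(\{v\})>0\}.$$
The grid $Z_g$ meets $[X/(1+\varepsilon),X]$ for $X=\mathtt{OPT}_g$. The grid $Z_f$ does so for $X=\mathtt{OPT}_\tau$ and $X=\mathtt{OPT}_f$, because a set of at most $k$ items is worth between $1$ and $k$ times its best item.

To *search* a grid with a test, we bisect it, moving up after a success and down after a failure, and keep the last success. The test need not be monotone. If it succeeds at every $z\le X$ and the grid meets $[X/(1+\varepsilon),X]$, the search ends with a success at some $z\ge X/(1+\varepsilon)$, since it moves down only from points above $X$.

> **Algorithm 2: BSM-Barrier**
>
> **Input:** A BSM instance, targets $\alpha,\theta\in(0,1)$, and a $\gamma$-estimate $W$
>
> 1. Search $z\in Z_f$ with the test
> $$\text{Barrier}\Big(\tfrac fz,\tfrac{f_1}{\gamma\tau W},\dots,\tfrac{f_c}{\gamma\tau W};\ \emptyset,\ 0,\ (1+\varepsilon)\alpha\Big),$$
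> omitting the group functions if $\gamma=0$. Let $S_1$ be the resulting set.
> 2. Search $z\in Z_g\cap(0,W]$ with the test
> $$\text{Barrier}\Big(\tfrac{f_1}z,\dots,\tfrac{f_c}z;\ S_1,\ \gamma\tau\alpha,\ (1+\varepsilon)\theta\Big).$$
> 3. Return the resulting set $S$.

**Theorem 4.2.** *Fix $\tau\in(0,1]$ and $\alpha,\theta\in(0,1)$. For all sufficiently large $k$ and all $c<k$, each of the following can be computed deterministically in $\mathcal O(nmk\log n)$ time.*

*(i) Given a $\gamma$-estimate with $\gamma\in[0,1]$: an $(\alpha,\theta)$-solution of size at most $B_\gamma(\alpha,\theta)k+\mathcal O(\sqrt{ck})$.*

*(ii) Without an estimate: an $(\alpha,\theta)$-solution of size at most $B_{\gamma_0}(\alpha,\theta)k+\mathcal O(\sqrt{ck})$.*

*(iii) Without an estimate: a set $S$ with $f(S)\ge\alpha\cdot\mathtt{OPT}_f$, $g(S)\ge\theta\cdot\mathtt{OPT}_g$, and*
$$|S|\le k\ln\tfrac1{1-\alpha}+\Big(\sqrt{k\ln\tfrac1{1-\theta}}+\sqrt c\Big)^2+\mathcal O(\sqrt k).$$

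*The hidden constants depend only on $\alpha$ and $\theta$.*

*Proof.* (i) An optimal BSM solution $S^*$ has $f_i(S^*)\ge\tau\cdot\mathtt{OPT}_g\ge\gamma\tau W$ for all $i$. By Lemma 4.1 with $O=S^*$, the first test succeeds whenever $z\le\mathtt{OPT}_\tau$. Hence
$$f(S_1)\ge\alpha\cdot\mathtt{OPT}_\tau,\qquad g(S_1)\ge\gamma\tau\alpha W.$$
The second inequality shows that $p=\gamma\tau\alpha$ is a valid starting level for every $z\le W$. Taking $O$ to be an optimal maximin solution, we see that the second test succeeds whenever $z\le\mathtt{OPT}_g$. Thus $g(S)\ge\theta\cdot\mathtt{OPT}_g$, while $f(S)\ge f(S_1)$.

In the two stages, the parameter $L$ of Lemma 4.1 equals the first and the second term of (2), respectively, up to $\mathcal O(\varepsilon)$. Since $d\le c+1\le k$, each stage adds at most $kL+\mathcal O(\sqrt{ck})$ items. This proves the size bound.

The grids have $\mathcal O(nk)$ points, so there are $\mathcal O(\log n)$ tests. Each has $\mathcal O(k)$ iterations of cost $\mathcal O(nm)$.

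(ii) We compute an estimate first. Let $L_0=(\sqrt{k-1}-\sqrt c)^2/k$ and $q_0=1-e^{-L_0}$. Search $Z_g$ with the test Barrier$(f_1/z,\dots,f_c/z;\emptyset,0,q_0)$. By Lemma 4.1, we obtain $z\ge\mathtt{OPT}_g/(1+\varepsilon)$ and a set of at most $k$ items with $g\ge q_0z$. Therefore $W=(1+\varepsilon)z$ is a $\gamma$-estimate for
$$\gamma=\frac{q_0}{1+\varepsilon}\ge\gamma_0-\mathcal O\big(\sqrt{c/k}\big).$$
Since $B_\gamma$ is Lipschitz in $\gamma$, the claim follows from (i).

(iii) Run Algorithm 2 with $\gamma=0$ and $W=k\mu$. The first test now has $d=1$ and succeeds whenever $z\le\mathtt{OPT}_f$. The second has $d=c$ and $p=0$. Adding the two bounds of Lemma 4.1 gives the claim. ∎

**Example 4.3.** Let $\tau=\theta=1/2$ and $c\ll k$, with no estimate given. The first stage spends about $0.422k$ items. It secures $0.344\cdot\mathtt{OPT}_\tau$ and raises every group to about $0.109W$. The remaining $0.578k$ items raise every group to $\mathtt{OPT}_g/2$. Without the head start, the second stage would need $0.693k$ items.

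## 5 Hardness of Approximation

We describe the building block of both reductions (Section 5.1), and then treat two groups (Section 5.2) and many groups (Section 5.3). Section 5.4 completes the proof of Theorem 3.2.

### 5.1 Coverage Gadgets

A *coverage function* gives the fraction of a finite universe that a set of items covers.

**Lemma 5.1** (Feige [7]; Ezra et al. [5, Proposition 3.2]). *For every $\delta\in(0,1/e)$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to an integer $\kappa$ and a coverage function $h$ with the following properties.*

- *Every item has $h(\{v\})=1/\kappa$.*
- *If $\varphi$ is satisfiable, some $\kappa$ items have $h=1$.*
- *If $\varphi$ is unsatisfiable, then $h(X)\le1-e^{-|X|/\kappa}+\delta$ for every $X$.*

The cited statement gives the last bound for $|X|\le M\kappa$, with any constant $M>1$. For $M=\ln(1/\delta)$, the bound is trivial on larger sets.

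We call $h$ a *gadget of scale $\kappa$* for $\varphi$. By the concavity of $1-e^{-x}$, the average of $s$ copies on disjoint items is a gadget of scale $s\kappa$. We may therefore put the scales of constantly many gadgets in any fixed rational proportion, and make them larger than any constant.

Coverage functions are closed under three operations:

- multiplication by a rational in $[0,1]$, by replicating points and adding uncoverable ones;
- rational convex combinations, by replicating points;
- $(h,h')\mapsto1-(1-h)(1-h')$, by taking the product universe, where a pair is covered if either coordinate is.

All group utilities below are built by a constant number of these operations, with polynomially bounded denominators. After replicating users to equalize the group sizes, they form maximum coverage instances of polynomial size.

### 5.2 The Lower Bound for Two Groups

Running Algorithm 2 for every guess of $\mathtt{OPT}_g$ produces a short list that contains an $(\alpha,\theta)$-solution of size about $B_1k$. A lower bound above $B_1$ must therefore exploit the difficulty of *choosing* from this list. For this reason, our reduction has three cases instead of the usual two.

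**Theorem 5.2.** *Fix $\tau\in(0,1]$, $\gamma\in[\gamma_0,1]$, $\alpha\in[0,1)$, $\theta\in(0,1)$, and $0<b<B_\gamma(\alpha,\theta)$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm that receives a $\gamma$-estimate always returns an $(\alpha,\theta)$-solution of size at most $bk$. This holds for maximum coverage with two groups of equal size and $k$ larger than any constant.*

*Proof.* Suppose that $\mathcal A$ is such an algorithm. Write $\gamma=1-\omega/e$ with $\omega\in[0,1]$. Decreasing $\omega$, $\alpha$, or $\theta$ only weakens the requirement on $\mathcal A$, so by continuity we may assume that they are rational.

Fix a small $\delta>0$ such that $1/e-\delta$ is rational. Choose a rational $\eta\in(0,\delta]$, and put
$$\Gamma=1-\omega(1/e-\delta)=\gamma+\omega\delta,\qquad \alpha'=\max\{0,\alpha-4\eta\}.$$
Finally, choose a rational $\sigma\in[\tau\Gamma,\Gamma]$ with $\sigma\le\tau\Gamma+\delta$.

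**The instance.** Given a formula $\varphi$, let $\varphi_0$ and $\varphi_1$ result from setting its first variable to $0$ and $1$. On disjoint items, take three gadgets, omitting any of scale zero:

- $H$, of scale $k$, for $\varphi$;
- $Q'$, of scale $(1-\omega)k$, for $\varphi$;
- $Q''$, of scale $\omega k$, for $\varphi_1$.

Define
$$Q=(1-\omega)Q'+\omega Q'',\qquad \psi=1-(1-\sigma H)(1-Q).$$
The two groups have utilities $f_1=\eta\psi+(1-\eta)H$ and $f_2=\eta\psi$. Consequently,
$$g=\eta\psi,\qquad f=\eta\psi+\tfrac{1-\eta}2H.$$
We give $\mathcal A$ the estimate $W=\eta$. Exactly one of the following cases holds:

- (I) $\varphi_1$ is satisfiable, and hence so is $\varphi$.
- (II) $\varphi$ is satisfiable, but $\varphi_1$ is not.
- (III) $\varphi$ is unsatisfiable, and hence so is $\varphi_1$.

We show how to exclude one case in polynomial time.

If $\omega>0$, first run the greedy algorithm on $Q''$ for $\omega k$ steps. A value below $1-(1-\frac1{\omega k})^{\omega k}$ excludes (I) by [10]. So we may assume that some $\omega k$ items have $Q''\ge1-1/e$.

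**Case (I): the output has $\psi\ge\theta$.** Some $k$ items have $Q=1$, so $\mathtt{OPT}_g=\eta$. The estimate is valid, and $\mathcal A$ returns $S$ with $|S|\le bk$ and $\psi(S)\ge\theta$.

**Case (II): the output has $H\ge\alpha'$.** Some $k$ items have $Q\ge1-\omega+\omega(1-1/e)=\gamma$, so the estimate is again valid. We claim that
$$\mathtt{OPT}_g\le\eta\Gamma. \tag{4}$$
Consider a set with $ak$, $a'k$, and $a''k$ items from $H$, $Q'$, and $Q''$, where $a+a'+a''\le1$. Each item contributes at most $1/k$ to $H$ or to $Q$. Thus
$$1-\psi\ge(1-\Gamma a)(1-Q),\qquad 1-Q\ge a.$$
If $\Gamma(1+a)\ge1$, then $1-\psi\ge1-\Gamma$ follows from
$$a(1-\Gamma a)-(1-\Gamma)=(1-a)\big(\Gamma(1+a)-1\big)\ge0.$$

Otherwise $a<(1-\Gamma)/\Gamma\le\omega/(e-1)$, so $0\le a<\omega$. Put $r=\max\{0,1-\omega-a'\}$. Then $(1-\omega)(1-Q')\ge r$ and $a''\le\omega-a+r$. The map $x\mapsto\omega e^{-x/\omega}$ is decreasing and $1$-Lipschitz for $x\ge0$, so
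$$1-Q\ \ge\ r+\omega e^{-a''/\omega}-\omega\delta\ \ge\ \omega\big(e^{a/\omega-1}-\delta\big)\ \ge\ (1-\Gamma)(1+a).$$
The last step uses $e^{a/\omega}\ge1+a$. Since $(1+a)(1-\Gamma a)=1+a\big(1-\Gamma(1+a)\big)\ge1$, we again get $1-\psi\ge1-\Gamma$. This proves (4).

The $k$ items with $H=1$ have $\psi=\sigma\ge\tau\Gamma$, so they are feasible by (4). Hence $\mathtt{OPT}_\tau\ge(1-\eta)/2$. The output $S$ therefore satisfies
$$\eta+\tfrac{1-\eta}2H(S)\ge\alpha\tfrac{1-\eta}2,$$
which gives $H(S)\ge\alpha'$.

**Case (III): no set of size at most $bk$ has both $\psi\ge\theta$ and $H\ge\alpha'$.** Suppose that such a set exists, and define $a,a',a''$ as above. Lemma 5.1 and convexity give $1-H+\delta\ge e^{-a}$ and $1-Q+\delta\ge e^{-a'-a''}$. Multiplying,
$$e^{-b}\le(1-H)(1-Q)+3\delta.$$
From $H\ge\alpha'$ and $\sigma\le1$ we get
$$1-H\le\frac{1-\alpha'}{1-\sigma\alpha'}\,(1-\sigma H).$$
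We also have $1-H\le 1-\alpha'$ and $(1-\sigma H)(1-Q)\le1-\theta$. Together these yield
$$e^{-b}\le(1-\alpha')\min\Big\{1,\frac{1-\theta}{1-\sigma\alpha'}\Big\}+3\delta.$$
As $\delta\to0$, the right side tends to $e^{-B_\gamma(\alpha,\theta)}<e^{-b}$. This is a contradiction for a sufficiently small constant $\delta$.

**Deciding satisfiability.** Run $\mathcal A$, stopping it at its polynomial time bound.

- If it does not return a set $S$ with $|S|\le bk$ and $\psi(S)\ge\theta$, exclude (I).
- If it returns such a set and $H(S)<\alpha'$, exclude (II).
- Otherwise, exclude (III).

If (I) is excluded, then $\varphi$ is equisatisfiable with $\varphi_0$. If (II) is excluded, it is equisatisfiable with $\varphi_1$. If (III) is excluded, it is satisfiable. Each round thus decides the formula or removes a variable, and so $\mathsf P=\mathsf{NP}$. ∎

Theorem 5.2 also rules out randomized algorithms with success probability at least $3/4$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. One run excludes the true case with probability at most $1/4$. Over many runs, the most frequently excluded of the three cases is therefore false with high probability.

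### 5.3 The Lower Bound for Many Groups

**Theorem 5.3.** *Fix $\tau,\lambda\in(0,1]$ and $\alpha>1-e^{-(1-\lambda)}$. It is NP-hard to find a feasible $S$ with $f(S)\ge\alpha\cdot\mathtt{OPT}_\tau$ for maximum coverage with $c\le\lambda k$ groups of equal size. This holds even if an optimal maximin solution is given.*

*Proof.* Choose an integer $M\ge2$ such that
$$1-e^{-(1-\lambda)}+4/M<\alpha(1-1/M)^2.$$
Let $\delta=e^{-M}/2$, and choose a rational $\sigma\in[\tau,1]$ with $\sigma(1-\delta)<\tau$.

Given $\varphi$, take gadgets $H$ and $Q$ for $\varphi$ of scales $k$ and $k/M$ on disjoint items, where $c:=\lfloor\lambda k\rfloor\ge2$. Add new items $v_1,\dots,v_c$, put $\eta=1/(Mc)$, and define
$$\psi_i(S)=1-\big(1-\mathbf 1[v_i\in S]\big)\big(1-\sigma Q(S)\big).$$
The group utilities are $f_1=\eta\psi_1+(1-\eta)H$ and $f_i=\eta\psi_i$ for $i\ge2$. Then $\mathtt{OPT}_g=\eta$, and $\{v_1,\dots,v_c\}$ attains it. Moreover,
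$$(1-1/M)H\le c\cdot f\le H+1/M.$$

If $\varphi$ is satisfiable, take $k/M$ items with $Q=1$, together with $k-k/M$ of the $k$ items with $H=1$. This set has $\psi_i=\sigma\ge\tau$ for all $i$, and $H\ge1-1/M$. Thus $c\cdot\mathtt{OPT}_\tau\ge(1-1/M)^2$.

If $\varphi$ is unsatisfiable, every set of at most $k$ items has $Q\le1-e^{-M}+\delta=1-\delta$, and hence $\sigma Q<\tau$. A feasible set $S$ must then contain $v_2,\dots,v_c$. It has at most $(1-\lambda)k+2$ other items, so
$$c\cdot f(S)\le1-e^{-(1-\lambda)}+\frac2k+\delta+\frac1M\le1-e^{-(1-\lambda)}+\frac4M.$$
By the choice of $M$, the value of a feasible $\alpha$-approximate solution distinguishes the two cases. ∎

### 5.4 The Optimal Ratios

*Proof of Theorem 3.2.* Instances with bounded $k$ can be solved by enumeration, so we may assume that $k$ is large.

(a) For $\tau\le1-1/e$, the function
$$B_\gamma(\alpha,\tau)=\ln\frac{1-\gamma\tau\alpha}{(1-\alpha)(1-\tau)}$$
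is strictly increasing in $\alpha$ and equals $1$ at $\alpha=\rho_\gamma(\tau)$. For $0<\alpha<\rho_\gamma(\tau)$ and small $\lambda$, Theorem 4.2(i) returns at most $k$ items. For $\alpha>\rho_\gamma(\tau)$, Theorem 5.2 applies with $b=1$. This gives the limit of $R_\gamma$.

The limit of $R$ follows from Theorem 4.2(ii) and $R\le R_{\gamma_0}$. For $\tau>1-1/e$, apply Theorem 5.2 with $\alpha=0$, $b=1$, and any $\theta\in(1-1/e,\tau)$.

(b) The upper bound is Theorem 5.3, which also settles $\lambda=1$. For $\lambda<1$ and $\tau<1$, Theorem 4.2(iii) with $\theta=\tau$ gives
$$R(\tau,\lambda)\ge1-\exp\Big(-1+\Big(\sqrt\lambda+\sqrt{\ln\tfrac1{1-\tau}}\Big)^2\Big).$$
The right side tends to $1-e^{-(1-\lambda)}$ as $\tau\to0$. ∎

We close this section with three consequences.

**Relaxing fairness.** At $\alpha=1-1/e$ and $\theta=\beta\tau$, the quantity (2) is at most $1$ exactly when $\beta\le\gamma(1-1/e)$. For few groups and $k$ items, the best fairness factor compatible with utility ratio $1-1/e$ is therefore $(1-1/e)^2$, up to arbitrarily small losses. It rises to $1-1/e$ when $\mathtt{OPT}_g$ is given.

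**Relaxing the budget.** Many experiments in [16] use $\tau=0.8$, where $k$ items cannot guarantee the constraint in polynomial time. For few groups, meeting it with utility ratio $1-1/e$ takes about $2.224k$ items in the worst case, or $1.905k$ items if $\mathtt{OPT}_g$ is given.

**The conflict between the objectives.** The inapproximability construction of [16] uses $k+1$ groups. Theorem 4.2(iii) shows that this number is asymptotically necessary. For every fixed $\lambda<1$, $c\le\lambda k$, and large $k$, one can efficiently find $k$ items that attain constant fractions of both $\mathtt{OPT}_f$ and $\mathtt{OPT}_g$.

## 6 Conclusions and Future Work

We determined the approximability of BSM with its constraint enforced, both for few groups and for weak constraints. In the first regime, part of the loss comes solely from not knowing $\mathtt{OPT}_g$, and formula (1) measures that part exactly. In the second, each group costs one item of the budget.

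The exact value of $R(\tau,\lambda)$ remains open when $\tau$ and $\lambda$ are both bounded away from zero. Our results are worst-case statements, and we have not evaluated BSM-Barrier experimentally. Its running time matches that of BSM-TSGreedy up to the logarithmic factor, so such a comparison is a natural next step.
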